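# Low-Rank Backgrounds in Two-Dimensional Ptychography: Uniqueness for Locally Independent Patches and Almost Every Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ptychographic diffraction patterns contain an unknown additive background, which may change during the scan. We assume only that the backgrounds at the different scan positions span a space of small dimension. The setting is two-dimensional, with a square window and oversampled patterns. The object is fixed and non-vanishing, and its patches are assumed to be linearly independent on all squares of a size that is sufficiently small relative to the window. We prove that, for almost every window, no perturbation of rank $k$ turns $2k+1$ such patterns into different diffraction patterns. The number $2k+1$ is optimal. The competing patterns may come from arbitrary waves supported in the window, so neither the illumination nor the positions need to be known. In particular, three such patterns determine a static background. If the window is known and every pair of adjacent pixels is covered by $4k+1$ such positions, the object is uniquely determined in the presence of an arbitrary background of rank $k$. For large windows, the independence condition holds for almost every phase object. The results concern exact data and do not include a reconstruction algorithm.

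## 1 Introduction

In ptychography, a specimen is moved through a localized coherent beam, and the far-field intensity is recorded at each position. The method is widely used in X-ray and electron microscopy [1, 2]. In a discrete model, the beam is a window $w$ on $\delta\times\delta$ pixels. At position $r$, it illuminates a patch $x^r$ of the object $x$. The detector records $I(w\circ x^r)$, the squared modulus of the Fourier transform of the exit wave $w\circ x^r$.

For noise-free data, there are two main approaches to uniqueness. If all shifts are available, Wigner Distribution Deconvolution (WDD) makes the problem linear in the products of nearby pixels [3, 4]. For coarse scans, one uses that polynomials in two variables are typically irreducible [5]. Fannjiang [6] showed that a random window makes this argument available for a prescribed object. This led to uniqueness theorems for general scans, with a known window [7] and, under further hypotheses, an unknown one [8].

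Measured patterns also contain parasitic scattering and detector offsets. The data are then
$$
\tilde Y_{\ell,r}=I(w\circ x^r)_\ell+B_{\ell,r},
$$
where $\ell$ is the detector pixel and $B$ is unknown. The usual model is a static background $B_{\ell,r}=b_\ell$, for which there are several numerical methods [9, 10, 11]. An offset $B_{\ell,r}=c_r$ that changes between frames is also treated in [9]. Both are matrices of rank one. So is a background $b_\ell c_r$ that follows an unknown beam intensity, and $k$ sources of this kind give a matrix of rank at most $k$.

To our knowledge, the only uniqueness theorem for ptychography with an unknown background is due to Melnyk and Römer [12]. They observe that a static background corrupts a single scan frequency in WDD, and they restore this frequency for all phase objects outside two explicit families. Their theorem is one-dimensional and uses a known window and all shifts. They leave open the two-dimensional case, the case of general objects, and the question whether more frequencies may be discarded. A related result for the continuous transform, again with a known window and all shifts, shows that a bounded part of the ambiguity function can be dispensed with [13].

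In this paper, we show that in two dimensions the background can be identified without using a dense scan, the window, or the way in which the background varies. Our main result concerns $2k+1$ non-vanishing patches that are linearly independent on every $\gamma\times\gamma$ square, where $\delta\ge 33k^4\gamma$. For almost every window, their oversampled patterns cannot all be changed into other patterns by a perturbation of rank $k$. For $2k$ patterns, such a change is always possible. With $4k$ patterns in place of $2k+1$, the milder bound $\delta\ge(36+3\sqrt k)\gamma$ suffices. As in [6, 7], the object is prescribed and only the window is generic. This matters because phase objects, real objects and band-limited objects all form sets of measure zero.

The irreducibility argument does not apply directly, since the polynomial to be factored is unknown. We differentiate a hypothetical second solution with respect to the window and compare tangent spaces. This general strategy is familiar from the identifiability of secant varieties [14] and from global rigidity [15]. The difficulty here is that one window has too few parameters to move the patterns separately. We overcome it by combining derivatives at neighboring pixels with polynomial coefficients.

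Section 2 collects notation and known results. Section 3 states our theorems, and Section 4 verifies their hypothesis for two classes of objects. The main proofs are in Section 5, followed by a conclusion.

## 2 Preliminaries

### 2.1 Notation and basic properties

We write $[a]=\{0,\dots,a-1\}$ and use $\circ$ for the entrywise product. The window domain is $\Omega=[\delta]^2$ with $\delta\ge2$. We set $n=\delta-1$ and $\mathbf n=(n,n)$.

For $z=(s,t)$ and $j=(j_1,j_2)$, let $z^j=s^{j_1}t^{j_2}$. The space $L_a$ consists of the complex polynomials of degree at most $a$ in each of $s$ and $t$, so $\dim L_a=(a+1)^2$. The rank of a family of vectors is the dimension of its span.

A property is *generic* if it holds outside the zero set of a nonzero complex polynomial. "Almost every" refers to Lebesgue measure. We use three standard facts: projections of constructible sets are constructible, a Zariski-dense constructible set is generic, and a constructible set that is closed in the Euclidean topology is Zariski closed. We also need two classical theorems.

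**Theorem 1** (General position theorem, [16, Ch. III, §1]). *Let $C\subset\mathbb P^a$, $a\ge2$, be an irreducible complex curve of degree $e$ that lies in no hyperplane. A generic hyperplane meets $C$ in $e$ distinct points, any $a$ of which are linearly independent.*

**Theorem 2** (Rado–Horn, [17, 18]). *A finite family of vectors can be partitioned into two linearly independent families if and only if $|A|\le2\operatorname{rank}A$ for every subfamily $A$.*

### 2.2 Ptychography and polynomial factorization

The object is an array $x\in\mathbb C^{\mathbb Z_d^2}$ with $d\ge2\delta-1$, and the scan is an arbitrary set $\mathcal R\subset\mathbb Z_d^2$. The position $r$ covers the pixels $r+\Omega$. Its patch $x^r\in\mathbb C^\Omega$ is given by $x^r_j=x_{j+r}$. We write $y\sim x$ if $y=\alpha x$ with $|\alpha|=1$.

The detector has $d'\times d'$ pixels, and throughout we assume the oversampling condition $d'\ge2\delta-1$. The diffraction pattern of $\psi\in\mathbb C^\Omega$ is
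$$
I(\psi)_\ell=\Big|\sum_{j\in\Omega}e^{-2\pi\mathrm i\, j\cdot\ell/d'}\psi_j\Big|^2,\qquad \ell\in[d']^2 .
$$
With $\psi$ we associate the polynomials $P=\sum_j\psi_jz^j$ and $P^*=\sum_j\overline{\psi_{\mathbf n-j}}\,z^j$ in $L_n$. At the points $z_\ell=e^{-2\pi\mathrm i\ell/d'}$, they satisfy
$$
I(\psi)_\ell=z_\ell^{-\mathbf n}\,(PP^*)(z_\ell).\tag{1}
$$
An element of $L_{2n}$ is determined by its values at these points. Hence patterns satisfy exactly the same linear relations as the corresponding products $PP^*$.

It is convenient to treat the window and its conjugate as separate variables. For $\omega=(w,w')\in\mathbb C^\Omega\times\mathbb C^\Omega$, define
$$
P_r=\sum_{j\in\Omega}w_jx^r_jz^j,\qquad P'_r=\sum_{j\in\Omega}w'_j\,\overline{x^r_{\mathbf n-j}}\,z^j.\tag{2}
$$
Let $\omega(w)$ be the point with $w'_j=\overline{w_{\mathbf n-j}}$. There, $P'_r=P_r^*$.

**Lemma 3.** *A generic property of $\omega$ holds at $\omega(w)$ for almost every $w$. For any countable field $\mathbb F\subset\mathbb C$, the coordinates of $\omega(w)$ are algebraically independent over $\mathbb F$ for almost every $w$.*

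*Proof.* A nonzero polynomial in $w,\overline w$ is a nonzero polynomial in $\operatorname{Re}w,\operatorname{Im}w$, so it vanishes only on a null set. There are countably many polynomials over $\mathbb F$. ∎

We call a set of positions a *connected cover* if the squares $r+\Omega$ cover $\mathbb Z_d^2$ and their intersection graph is connected. The following is a variant of a result of Chen and Fannjiang [7, Corollary 2.4]. We include its short proof.

**Proposition 4.** *Let $x$ have no zero entries. For almost every $w$, if $I(w\circ y^r)=I(w\circ x^r)$ for all $r$ in some connected cover, then $y\sim x$.*

*Proof.* For almost every $w$, each $P_r$ is irreducible and has degree $n$ in both variables. Let $Q_r$ be the polynomial of $w\circ y^r$. From $Q_rQ_r^*=P_rP_r^*$, we get $Q_r=\alpha_rP_r$ or $Q_r=\alpha_rP_r^*$, with $|\alpha_r|=1$.

Suppose that the second case occurs at $r$, and let $r'\ne r$ be an overlapping position of the cover. Some corner $j$ of $\Omega$ satisfies $j+r=j'+r'$ with $j'\in\Omega$. Computing $|y_{j+r}|$ from both positions gives
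$$
\frac{|w_{\mathbf n-j}|}{|w_j|}=c\qquad\text{or}\qquad\frac{|w_{\mathbf n-j}|}{|w_j|}=c\,\frac{|w_{\mathbf n-j'}|}{|w_{j'}|},
$$
where $c>0$ depends only on $x$ and the indices. Since $j\notin\{\mathbf n-j,j'\}$, the factor $|w_j|$ does not cancel. Each of these finitely many equations therefore defines a null set. Outside these sets, $y^r=\alpha_rx^r$ throughout the cover, and connectedness makes all $\alpha_r$ equal. ∎

## 3 Low-rank background removal

We consider the measurements
$$
\tilde Y_{\cdot,r}=I(w\circ x^r)+B_{\cdot,r},\qquad r\in\mathcal R,\tag{3}
$$
where $B$ is a real matrix. An *explanation* of these data consists of waves $\phi^r\in\mathbb C^\Omega$ and a matrix $B'$ with $\tilde Y_{\cdot,r}=I(\phi^r)+B'_{\cdot,r}$ for all $r$. No relation between the $\phi^r$ is required. They may come from another object, another window, other positions, or a window that changes between exposures. The columns of $B-B'$ are
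$$
h^r=I(\phi^r)-I(w\circ x^r).\tag{4}
$$
We say that the position $r$ is *altered* if $h^r\ne0$.

### 3.1 Uniqueness guarantee for the diffraction patterns

We first record what cannot be expected.

**Theorem 5** (Negative results).

*(i) For any $2k$ positions with nonzero exit waves, there are waves $\phi^r$ that alter all of them and for which the vectors $h^r$ have rank at most $k$.*

*(ii) For $\delta\ge4$, there are three linearly independent patches without zero entries such that, for almost every $w$, suitable waves $\phi^r$ give $h^1=h^2=h^3\ne0$.*

*(iii) If some pixel is covered by at most $2k$ positions, then for all $x$ and $w$ there are $y\not\sim x$ and matrices $B,B'$ of rank at most $k$ such that $(x,B)$ and $(y,B')$ give the same data (3).*

Theorem 5 is proved in Section 5.1. By (i), at least $2k+1$ patterns are needed. By (ii), linear independence of their patches is not enough, so we require it locally.

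A set $J$ of positions is *$\gamma$-independent* if the patches $x^r$, $r\in J$, have no zero entries and their restrictions to every square $j+[\gamma]^2\subset\Omega$ are linearly independent. Subsets inherit this property. It does not involve the window, and the positions may or may not overlap.

**Assumption (A$_k$).** *For some $\gamma\in\mathbb N$, the set $J$ is $\gamma$-independent and one of the following holds:*

*(a) $|J|=2k+1$ and $\delta\ge33k^4\gamma$;*

*(b) $|J|=4k$ and $\delta\ge(36+3\sqrt k)\gamma$.*

Our main result is the following.

**Theorem 6.** *Let $k\ge1$, and let the object $x$ and the set $J$ satisfy Assumption (A$_k$). For almost every $w\in\mathbb C^\Omega$, the following holds for all waves $\phi^r\in\mathbb C^\Omega$. If every position in $J$ is altered, then the vectors $h^r$, $r\in J$, have rank greater than $k$.*

The proof is given in Sections 5.2 and 5.3. By Theorem 5 (i), the number $2k+1$ in (a) is optimal. The exceptional set of windows does not depend on the background. Hence the background may be arbitrarily large and may depend on $x$ and $w$.

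There is no one-dimensional analogue. By the Fejér–Riesz theorem, adding a positive constant to a one-dimensional pattern gives another pattern, so rank one suffices to alter every position.

### 3.2 Guarantees for the background and the object

Suppose first that the time profiles of the background are known. We call a $k$-dimensional space $\mathcal P\subset\mathbb R^{\mathcal R}$ a *drift model* if each of its nonzero elements has fewer than $k$ zeros. The constants form a drift model with $k=1$, which describes static backgrounds. The polynomials of degree less than $k$ in the acquisition time are another example.

**Corollary 7.** *Let $\mathcal R$ contain a set satisfying Assumption (A$_k$), and let $\mathcal P$ be a drift model of dimension $k$. For almost every $w$ and every $B$ with rows in $\mathcal P$, each explanation of (3) in which $B'$ has rows in $\mathcal P$ satisfies $B'=B$.*

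*If moreover $w$ is known, $x$ has no zero entries and $\mathcal R$ is a connected cover, then $x$ is determined up to a global phase.*

Thus three $\gamma$-independent positions anywhere in the scan determine a static background, provided that $\delta\ge33\gamma$. If the window is unknown, the same pairs of objects and windows fit the data as in the problem without background.

Now suppose that only a bound on the rank is known.

**Corollary 8.** *For almost every $w$ and every $B$ of rank at most $k$, the following statements hold.*

*(i) Suppose that every set of $R$ positions in $\mathcal R$ satisfies Assumption (A$_{2k}$). Then each explanation of (3) with $\operatorname{rank}B'\le k$ alters fewer than $R$ positions.*

*(ii) Suppose that, for every pair of adjacent pixels, some set $J\subset\mathcal R$ of positions covering both pixels satisfies Assumption (A$_{2k}$). If an object $y$ and a matrix $B'$ of rank at most $k$ give the data (3) with the same window, then $y\sim x$ and $B'=B$.*

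Both corollaries are proved in Section 5.4. Table 1 compares the sufficient numbers of positions with the lower bounds from Theorem 5.

| Task | Case (a) | Case (b) | Lower bound |
|---|---|---|---|
| Determine a static background | $3$ | $4$ | $3$ |
| Exclude a change of all patterns by rank $k$ | $2k+1$ | $4k$ | $2k+1$ |
| Determine the object under any background of rank $k$ (local coverage) | $4k+1$ | $8k$ | $2k+1$ |

**Table 1.** Numbers of positions. The middle columns require the corresponding case of the assumption.

## 4 Examples

We first consider phase objects, that is, objects with $|x_j|=1$ for all $j$. This is the class studied in [12].

**Proposition 9.** *For almost every phase object, with respect to the uniform measure on the phases, every set of $R\le\delta$ positions is $R$-independent.*

*Proof.* Independence on a given square means that some minor is nonzero. Minors are trigonometric polynomials in the phases, so one example suffices. Take $x_j=e^{2\pi\mathrm i j_1j_2/d}$. Then $x^r_j=x_rx_j\zeta_r^{\,j}$, where the points $\zeta_r=(e^{2\pi\mathrm i r_2/d},e^{2\pi\mathrm i r_1/d})$ are distinct. Since $L_{R-1}$ interpolates arbitrary values at $R$ distinct points, the arrays $(\zeta_r^{\,j})_j$ are independent on every $R\times R$ square. ∎

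In particular, let $\delta\ge99$ and let the scan be any connected cover with at least three positions. By Corollary 7, almost every phase object is determined, together with a static background, for almost every known window.

For finely sampled analytic specimens, we obtain a dichotomy.

**Proposition 10.** *Let $f:\mathbb R^2/\mathbb Z^2\to\mathbb C\setminus\{0\}$ be real-analytic. Set $x_j=f(j/d)$ and $\delta=\lfloor\theta d\rfloor$, with fixed $0<\theta\le\frac12$.*

*(i) If $f$ has at least three nonzero Fourier coefficients, then for almost all $\rho_1,\rho_2,\rho_3\in[0,1)^2$ the positions $\lfloor d\rho_i\rfloor$ satisfy Assumption (A$_1$) for all sufficiently large $d$.*

*(ii) Otherwise, a static background is not determined for any scan and any $w\ne0$.*

*Proof.* (i) Let $\xi_1,\xi_2,\xi_3$ be three frequencies of $f$. For almost all $\rho_i$, the determinant of $(e^{2\pi\mathrm i\,\xi_a\cdot\rho_i})_{a,i}$ is nonzero, so the translates $f(\cdot+\rho_i)$ are independent. By analyticity, their Gram matrix on any square of side $\theta/33$ is positive definite. By compactness, this holds uniformly in the square. For $\gamma=\lfloor\delta/33\rfloor$, the Gram matrices of the patches on $\gamma\times\gamma$ squares, divided by $d^2$, approximate these matrices uniformly as $d\to\infty$.

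(ii) Here $x=u+v$, where $u\neq0$ and $v$ are multiples of plane waves. Replacing $x$ by $\lambda u+\lambda^{-1}v$, $\lambda>0$, changes every pattern by the same vector $(\lambda^2-1)I(w\circ u^0)+(\lambda^{-2}-1)I(w\circ v^0)$. This vector is nonzero for large $\lambda$. ∎

## 5 Proofs

### 5.1 Proof of Theorem 5

(i) Group the positions into $k$ pairs. For a pair with exit waves $\psi^1,\psi^2$, set
$$
\phi^1=\sqrt2\,\psi^1\pm\psi^2,\qquad\phi^2=\sqrt2\,\psi^2\pm\psi^1,
$$
with the same sign in both. Denoting Fourier transforms by hats, we get
$$
h^1=h^2=|\hat\psi^1|^2+|\hat\psi^2|^2\pm2\sqrt2\operatorname{Re}\big(\hat\psi^1\overline{\hat\psi^2}\big).
$$
This is nonzero for at least one sign.

(ii) Let $p=(1,0)$ and $p'=(2,0)$, and let $e_p,e_{p'}$ be the corresponding unit arrays. Take
$$
x^1=\mathbf 1+e_p+e_{p'},\qquad x^2=\mathbf 1+\mathrm ie_p-\mathrm ie_{p'},\qquad x^3=\mathbf 1 .
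$$
With $\alpha=w_ps$ and $\beta=w_{p'}s^2$, we have $P_r=P_3+F_r$, where $F_1=\alpha+\beta$, $F_2=\mathrm i(\alpha-\beta)$ and $F_3=0$. On the torus $|s|=|t|=1$,
$$
\overline{F_1}F_2-F_1\overline{F_2}=2\mathrm i\big(|w_p|^2-|w_{p'}|^2\big),
$$
which is a nonzero constant for almost every $w$. Therefore
$$
G=\frac{|F_1|^2F_2-|F_2|^2F_1}{\overline{F_1}F_2-F_1\overline{F_2}}
$$
is a linear combination of $1,s,s^2,s^3$. Direct substitution gives $2\operatorname{Re}(G\overline{F_r})=|F_r|^2$, that is, $|F_r-G|=|G|$ for $r=1,2,3$. The polynomials $Q_r=\lambda(P_3+G)+\lambda^{-1}(F_r-G)$, $\lambda>0$, belong to $L_n$ and satisfy
$$
|Q_r|^2-|P_r|^2=(\lambda^2-1)|P_3+G|^2+(\lambda^{-2}-1)|G|^2 .
$$
The right-hand side does not depend on $r$. If $w_{(0,1)}\ne0$, then $P_3+G\neq0$, and it is nonzero for large $\lambda$.

(iii) Obtain $y$ from $x$ by changing the modulus of that pixel. At most $2k$ patterns change. The difference of the two matrices of patterns has rank at most $2k$, so it is a difference of two matrices of rank at most $k$. ∎

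### 5.2 Analysis of the tangent spaces

Let $J$ be $\gamma$-independent. The reflected conjugate patches in (2) are then also independent on all $\gamma\times\gamma$ squares. Set
$$
m=\gamma-1,\qquad M=L_{2n+m},\qquad\tau=2n^2+4n\gamma+\gamma^2,\qquad\eta=(n-1)^2+1 .
$$
For $P,P'\in L_n$, define
$$
T(P,P')=PL_{n+m}+P'L_{n+m}\subset M,\qquad T_r=T(P_r,P_r').
$$
For $m=0$, this would be the space of first-order variations of the product $PP'$. The additional degree $m$ leaves room for polynomial multipliers.

If $(P,P')\ne(0,0)$, the pairs $(gP',-gP)$ with $g\in L_m$ form a $\gamma^2$-dimensional subspace of the kernel of $(g_1,g_2)\mapsto g_1P+g_2P'$. Hence, for all $P,P'\in L_n$,
$$
\dim T(P,P')\le2(n+\gamma)^2-\gamma^2=\tau.\tag{5}
$$

The first lemma shows that a third polynomial enlarges a generic space $T(P,P')$ considerably.

**Lemma 11.** *For a generic pair $(P,P')\in L_n^2$ and every $Q\in L_n\setminus\operatorname{span}\{P,P'\}$,*
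$$
\dim\big(T(P,P')+QL_n\big)\ge\tau+\eta .
$$

*Proof.* A generic pair is coprime and has degree $n$ in both variables. The kernel above then consists only of the pairs $(gP',-gP)$ with $g\in L_m$, so equality holds in (5).

Let $N=(n+1)^2$. For generic $P$, the curve $\{P=0\}\subset\mathbb P^1\times\mathbb P^1$ is irreducible. The space $L_n/\mathbb CP$ embeds it in $\mathbb P^{N-2}$ as a curve of degree $2n^2$ that lies in no hyperplane. A generic hyperplane avoids its finitely many points at infinity. By Theorem 1, $P$ and a generic $P'$ have $2n^2$ common zeros in $\mathbb C^2$, and $L_n$ interpolates arbitrary values at any $N-2$ of them.

Consequently, an element of $L_n$ that vanishes at $N-2$ of these zeros belongs to $\operatorname{span}\{P,P'\}$. Thus $Q$ is nonzero at no fewer than $2n^2-(N-3)=\eta$ of them. Choose $\eta$ such zeros. Since $\eta\le N-2$, the space $QL_n$ takes arbitrary values there, whereas $T(P,P')$ vanishes there. ∎

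Since the patches have no zero entries, each map $\omega\mapsto(P_r,P_r')$ is a linear isomorphism. Hence Lemma 11 applies to all these pairs for generic $\omega$.

**Lemma 12.** *If $n\ge5\gamma$, then for generic $\omega$ the $3|J|$ polynomials $P_r^2$, $P_rP'_r$, $(P_r')^2$, $r\in J$, are linearly independent.*

*Proof.* One example suffices. Let $w$ be the indicator of $[\gamma]^2\cup\{(5\gamma,0)\}$, and let $w'$ be the indicator of $\big((0,n-m)+[\gamma]^2\big)\cup\{(3\gamma,n)\}$. Then
$$
P_r=a_r+\alpha_rs^{5\gamma},\qquad P'_r=t^{n-m}a_r'+\alpha_r's^{3\gamma}t^n .
$$
Here $\alpha_r,\alpha'_r\ne0$, and each of $(a_r)$ and $(a_r')$ is an independent family in $L_m$.

The exponents of $t$ in the three kinds of products lie in the disjoint intervals $[0,2m]$, $[n-m,n+m]$ and $[2n-2m,2n]$. We can therefore treat each kind separately. The part of $P_r^2$ with $s$-exponent in $[5\gamma,6\gamma)$ is $2\alpha_rs^{5\gamma}a_r$. The parts of $P_rP_r'$ and $(P_r')^2$ with $s$-exponent in $[3\gamma,4\gamma)$ are $\alpha_r's^{3\gamma}t^na_r$ and $2\alpha_r's^{3\gamma}t^{2n-m}a_r'$. Each of these three families is independent. ∎

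Next, we study how the spaces $T_r$ lie relative to each other. Let $K\subset J$ have $2\kappa$ elements. We call a matrix $V$ with columns $v_r\in\mathbb C^\kappa$, $r\in K$, *split* if its columns can be partitioned into two bases. Define
$$
\Theta(\omega,V)=\sum_{r\in K}v_r\otimes T_r\subset\mathbb C^\kappa\otimes M .
$$
In the application, $V$ comes from the unknown background and may depend on the window. The following bound must therefore hold for all $V$ simultaneously.

**Lemma 13.** *Let $\delta\ge33\kappa^4\gamma$. For generic $\omega$ and every split $V$,*
$$
\dim\Theta(\omega,V)\ge4\kappa n^2-\varepsilon_\kappa,\tag{6}
$$
*where $\varepsilon_1=0$ and $\varepsilon_\kappa=25\kappa^4\gamma n$ for $\kappa\ge2$.*

*Proof.* Let first $\kappa=1$, and label the positions $1$ and $2$. Then $\Theta=T_1+T_2$ for every split $V$, so one example of $\omega$ suffices.

The vector $(x^1_0,x_0^2)$ at the origin is nonzero. By $\gamma$-independence, the square $\{n-m,\dots,n\}^2$ contains a pixel $p$ at which $(x^1_p,x^2_p)$ is not a multiple of it. If $w$ is the indicator of $\{0,p\}$, then $\operatorname{span}\{P_1,P_2\}=\operatorname{span}\{1,z^p\}$. In the same way, we choose $w'$ with $\operatorname{span}\{P_1',P_2'\}=\operatorname{span}\{s^n,z^{p'}\}$ for some $p'\in[\gamma]\times\{n-m,\dots,n\}$. Then $T_1+T_2$ contains all monomials with exponents in
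$$
[0,2n+m]\times[0,n+m]\qquad\text{or}\qquad[m,2n]\times[n+m+1,2n].
$$
There are at least $(2n+m)(n+m)+(2n-m)(n-m)\ge4n^2$ of them.

Now let $\kappa\ge2$, and set $q=\kappa^2+1$, $\mu=q\gamma-1$ and $\nu=n-\mu$. In Steps 1–3, we construct one $\omega$ that works for all split $V$. Step 4 passes to generic $\omega$.

*Step 1: Test points.* For $\alpha,\beta\in\mathbb C^K$, the Laplace expansion gives
$$
\Delta_V(\alpha,\beta):=\det\begin{pmatrix}\alpha_rv_r\\ \beta_rv_r\end{pmatrix}_{r\in K}
=\sum_{|A|=\kappa}\pm\det V_A\,\det V_{K\setminus A}\prod_{r\in A}\alpha_r\prod_{r\notin A}\beta_r .
$$
Thus the polynomial $\Delta_V$ is nonzero exactly when $V$ is split. It depends only on the maximal minors of $V$. These range over the cone over a Grassmannian, which has dimension $\kappa^2+1=q$. Hence all $\Delta_V$ lie in a closed algebraic cone $\mathcal C$ of dimension at most $q$.

Choose a nonzero polynomial in each irreducible component of $\mathcal C$, and a point at which none of them vanishes. Requiring a zero at this point lowers the dimension of the cone. Repeating this, we obtain $\xi_1,\dots,\xi_q\in\mathbb C^K\times\mathbb C^K$ such that no nonzero element of $\mathcal C$ vanishes at all $\xi_i$.

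*Step 2: Interpolation in the corners.* Consider one of the four disjoint squares $p+[q\gamma]^2$ with $p\in\{0,\nu\}^2$. We claim that, for generic $\sigma_1,\dots,\sigma_q\in\mathbb C$, the linear map
$$
w\mapsto\Big(\sum_{j\in[q\gamma]^2}w_{p+j}\,x^r_{p+j}\,\sigma_i^{j_1}\Big)_{r\in K,\ 1\le i\le q}
$$
is onto.

In the square $p+((i-1)\gamma,0)+[\gamma]^2$, choose a set $S_i$ of $2\kappa$ pixels on which the patches are independent. Expand the minor belonging to $S_1\cup\dots\cup S_q$ along the $q$ groups of rows. In the lexicographic order with $\sigma_q>\dots>\sigma_1$, the largest monomial arises only by assigning $S_i$ to the $i$th group for every $i$. Its coefficient is a product of nonzero determinants. This proves the claim.

Fix $\sigma_1,\dots,\sigma_q$ that work for both $p=(0,0)$ and $p=(\nu,\nu)$. We can then choose $w$, supported on these two squares, such that
$$
P_r=a_r+(st)^\nu c_r,\qquad a_r,c_r\in L_\mu,
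$$
and such that $(a,c)=(a_r,c_r)_{r\in K}$ takes the value $\xi_i$ at $(\sigma_i,1)$. By Step 1, the polynomial $D=\Delta_V(a,c)\in L_{2\kappa\mu}$ is nonzero for every split $V$. Using the other two corners, we likewise obtain
$$
P_r'=s^\nu a'_r+t^\nu c_r',\qquad a_r',c_r'\in L_\mu,
$$
with $D'=\Delta_V(a',c')\ne0$ for every split $V$.

*Step 3: Counting dimensions.* Let $e=\nu-2\kappa\mu-1$, which is nonnegative by the bound on $\delta$. For $f,g\in L_e^\kappa$, Cramer's rule gives polynomials $\lambda_r\in L_{e+(2\kappa-1)\mu}\subset L_n$ with
$$
\sum_r\lambda_ra_rv_r=Df,\qquad\sum_r\lambda_rc_rv_r=Dg .
$$
Hence $D\big(f+(st)^\nu g\big)=\sum_r\lambda_rP_rv_r$ belongs to $\Theta$. The same argument applies to the $P_r'$, so
$$
\Theta\supset\mathbb C^\kappa\otimes\big(DL_e+(st)^\nu DL_e+s^\nu D'L_e+t^\nu D'L_e\big).
$$
Since $DL_e$ and $D'L_e$ lie in $L_{\nu-1}$, the four summands involve disjoint sets of monomials. Therefore
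$$
\dim\Theta\ge4\kappa\big(n-(2\kappa+1)\mu\big)^2\ge4\kappa n^2-8\kappa(2\kappa+1)(\kappa^2+1)\gamma n .
$$
For $\kappa\ge2$, we have $8\kappa(2\kappa+1)(\kappa^2+1)\le25\kappa^4$. Thus (6) holds at this $\omega$ for all split $V$.

*Step 4: The exceptional set is closed.* Let $\mathcal B$ be the set of $\omega$ for which (6) fails for some split $V$. It is constructible, and by Step 3 it is not the whole space. It suffices to show that $\mathcal B$ is closed in the Euclidean topology. We do so by a minimal-norm argument in the manner of Kempf and Ness [19].

The dimension of $\Theta$ is the rank of a matrix that depends polynomially on $(\omega,V)$. Hence failure of (6) is a closed condition. Both this condition and $\Delta_V$ are invariant under $V\mapsto GV\Lambda$, where $\det G=1$ and $\Lambda$ is diagonal with $\det\Lambda=1$.

Suppose that (6) fails for a split $V$. Replace $V$ by an element of least Frobenius norm in the closure of its orbit. This matrix is still split, and (6) still fails. By minimality and the inequality of arithmetic and geometric means, it has equal column norms and equal singular values. After scaling, it belongs to the compact set
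$$
\mathcal F=\{V:\ VV^*=2\,\mathrm{Id},\ \|v_r\|_2=1\text{ for all }r\in K\}.
$$
Conversely, let $V\in\mathcal F$ and $A\subset K$, and let $\Pi$ be the orthogonal projection onto the span of the columns in $A$. Then
$$
|A|=\sum_{r\in A}\|\Pi v_r\|_2^2\le\operatorname{tr}(\Pi VV^*)=2\operatorname{rank}\Pi .
$$
By Theorem 2, $V$ is split. Hence $\mathcal B$ is the projection of a closed set along the compact factor $\mathcal F$, and so it is closed. ∎

### 5.3 Proof of Theorem 6

Let $\mathbb F$ be the countable field generated by the entries of $x$ and $\overline x$. By Lemma 3, almost every $w$ has the following two properties:

- the coordinates of $\omega(w)$ are algebraically independent over $\mathbb F$;
- the conclusions of Lemmas 11–13 hold at $\omega(w)$ for all subsets of $J$ to which they apply.

Fix such a window. Given waves $\phi^r$ with polynomials $Q_r$, set
$$
H_r=Q_rQ_r^*-P_rP_r'\in L_{2n},\qquad\tilde T_r=T(Q_r,Q_r^*).
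$$
By (1), the $H_r$ satisfy the same linear relations as the vectors $h^r$.

Let $\kappa$ be the rank of $(H_r)_{r\in J}$. Choose a basis $b_1,\dots,b_\kappa$ of their span and write
$$
Q_rQ_r^*-P_rP'_r=\sum_{i=1}^\kappa u_{ri}b_i .\tag{7}
$$
The matrix $(u_{ri})$ has a $\kappa$-dimensional column space $U\subset\mathbb C^J$. We estimate, from above and from below, the dimension of
$$
\Sigma=U\otimes M+\bigoplus_{r\in J}(T_r+\tilde T_r)\subset M^J .
$$
The upper bound is the central step. It shows that the spaces $T_r$ contribute very little to this sum.

**Lemma 14.** *We have*
$$
\dim\Sigma\le\kappa\dim M+|J|\,(\tau+\kappa\gamma^2+8m\delta).\tag{8}
$$
*The same holds for every subset of $J$, with $\kappa$, $U$ and $\Sigma$ defined from that subset.*

*Proof.* By (5), the space
$$
\Sigma_0=U\otimes M+\bigoplus_{r\in J}\Big(\tilde T_r+\sum_{i=1}^\kappa b_iL_m\Big)
$$
has dimension at most $\kappa\dim M+|J|(\tau+\kappa\gamma^2)$.

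By algebraic independence, $\partial/\partial w_j$ is a well-defined derivation of the field $\mathbb F(w,w')\subset\mathbb C$. In characteristic zero, derivations extend to any field extension [20, Ch. VIII, §5]. We thus obtain a derivation $\partial_j$ of $\mathbb C$ with $\partial_jw_j=1$ that annihilates $\mathbb F$ and all other coordinates of $\omega(w)$. No continuous dependence of the $Q_r$ on the window is needed for this.

Apply $\partial_j$ to the coefficients of the polynomials in (7). This does not increase degrees, and it gives $\partial_jP_r=x_j^rz^j$ and $\partial_jP_r'=0$. By the product rule,
$$
x^r_jz^jP'_r=Q_r^*\,\partial_jQ_r+Q_r\,\partial_j(Q_r^*)-\sum_iu_{ri}\,\partial_jb_i-\sum_i(\partial_ju_{ri})\,b_i .\tag{9}
$$
Let $p\in\{m,\dots,n\}^2$ and $j\in p-[\gamma]^2\subset\Omega$. Multiply (9) by $z^{p-j}\in L_m$. The first two terms on the right then lie in $\tilde T_r$, and the last lies in $\sum_ib_iL_m$. The third, read as a vector indexed by $r$, lies in $U\otimes M$. Hence
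$$
\big(x^r_j\,z^pP_r'\big)_{r\in J}\in\Sigma_0\qquad\text{for all }j\in p-[\gamma]^2 .
$$
By $\gamma$-independence, the vectors $(x_j^r)_{r\in J}$ with $j\in p-[\gamma]^2$ span $\mathbb C^J$. Therefore $\Sigma_0$ contains the vector with $z^pP'_r$ in any single coordinate $r$ and zeros elsewhere. Differentiating with respect to the $w_j'$ gives the same conclusion for $z^pP_r$.

The space $T_r$ is spanned by the polynomials $z^pP_r$ and $z^pP_r'$ with $p\in[n+m+1]^2$. The number of these not yet accounted for is
$$
2\big((n+m+1)^2-(n-m+1)^2\big)=8m\delta .
$$
Adding them to $\Sigma_0$ in each coordinate produces a space that contains $\Sigma$. ∎

We now prove the theorem by contradiction. Suppose that all $H_r$, $r\in J$, are nonzero and have rank at most $k$.

Call $r$ *special* if both $Q_r$ and $Q_r^*$ lie in $\operatorname{span}\{P_r,P_r'\}$. In that case, $H_r$ is a nonzero combination of $P_r^2$, $P_rP_r'$ and $(P_r')^2$. By Lemma 12,
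$$
\text{the }H_r\text{ with special }r\text{ are linearly independent.}\tag{10}
$$
By Lemma 11,
$$
\dim(T_r+\tilde T_r)\ge\tau+\eta\qquad\text{if $r$ is not special.}\tag{11}
$$
Note also that $\eta=\delta^2-4\delta+5$.

**Case (a).** Replace $J$ by a minimal subset whose size exceeds twice the rank of its polynomials $H_r$. Let $\kappa$ be this rank, so $1\le\kappa\le k$. Since $|J|>\kappa$, (10) shows that some $r_0\in J$ is not special. Put $K=J\setminus\{r_0\}$.

By minimality, every subset of $K$ has size at most twice its rank. Since $|K|\ge2\kappa$, we get $|K|=2\kappa$. Theorem 2 gives a partition $K=A\cup A'$ such that both parts index bases of the span of the $H_r$. Thus $U$ projects isomorphically onto $\mathbb C^A$ and onto $\mathbb C^{A'}$.

Let $U_K$ be the projection of $U$ to $\mathbb C^K$, and let $V$ be a $\kappa\times2\kappa$ matrix with kernel $U_K$. A relation among the columns of $V$ in $A$ is an element of $U_K$ that vanishes on $A'$, so it is trivial. The same holds with $A$ and $A'$ exchanged. Hence $V$ is split.

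Project $\Sigma$ to $M^K$. The kernel contains $T_{r_0}+\tilde T_{r_0}$. The image contains $U_K\otimes M+\bigoplus_{r\in K}T_r$. Since $U_K\otimes M$ is the kernel of $V\otimes\mathrm{id}$, this last space has dimension $\kappa\dim M+\dim\Theta(\omega(w),V)$. By (11) and Lemma 13,
$$
\dim\Sigma\ge\kappa\dim M+\tau+\eta+4\kappa n^2-\varepsilon_\kappa .
$$
Compare this with (8) for $|J|=2\kappa+1$, and insert the value of $\tau$. We obtain
$$
\eta\le\varepsilon_\kappa+8\kappa n\gamma+(2\kappa^2+3\kappa)\gamma^2+8(2\kappa+1)(\gamma-1)\delta .
$$
Since $(2\kappa^2+3\kappa)\gamma\le\delta$, it follows that
$$
\eta\le\varepsilon_\kappa+(24\kappa+9)\gamma\delta-24\delta\le33\kappa^4\gamma\delta-24\delta\le\delta^2-24\delta .
$$
The middle inequality uses $\varepsilon_1=0$ for $\kappa=1$, and $24\kappa+9\le8\kappa^4$ for $\kappa\ge2$. This contradicts $\eta=\delta^2-4\delta+5$.

**Case (b).** Here $|J|=4k$ and $\kappa\le k$. By (10), there is a set $A\subset J$ of size $\kappa$ that contains all special positions and indexes a basis of the span of the $H_r$.

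The projection of $\Sigma$ to $M^A$ is onto, because this already holds for $U\otimes M$. Its kernel contains $\bigoplus_{r\notin A}(T_r+\tilde T_r)$. By (11),
$$
\dim\Sigma\ge\kappa\dim M+(4k-\kappa)(\tau+\eta).
$$
Together with (8), this gives $(4k-\kappa)\eta\le\kappa\tau+4k\kappa\gamma^2+32km\delta$. Using $\kappa\le k$ and dividing by $k$, we find
$$
3\eta\le\tau+4k\gamma^2+32m\delta\le2\delta^2+36\gamma\delta+5k\gamma^2-32\delta .
$$
The bound $\delta\ge(36+3\sqrt k)\gamma$ implies $36\gamma\delta+5k\gamma^2\le\delta^2$. Hence $3\eta\le3\delta^2-32\delta$, which contradicts $3\eta=3\delta^2-12\delta+15$. ∎

### 5.4 Proof of Corollaries 7 and 8

There are finitely many sets of positions. Hence, for almost every $w$, Theorem 6 and Proposition 4 hold for all sets to which they apply.

*Proof of Corollary 7.* Suppose that $B-B'$ has rank $\kappa\ge1$. Its row space lies in $\mathcal P$, so $\kappa\le k$. Let $Z$ be the set of unaltered positions. The row space vanishes on $Z$, and therefore $|Z|<k$. Any $k$ coordinates are independent functionals on $\mathcal P$. Thus the elements of $\mathcal P$ that vanish on $Z$ form a space of dimension $k-|Z|$, and $|Z|\le k-\kappa$.

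The set satisfying (A$_k$) consequently contains at least $2k+1-(k-\kappa)\ge2\kappa+1$ altered positions in case (a). In case (b), it contains at least $4k-(k-\kappa)\ge4\kappa$. In both cases, some set of altered positions satisfies (A$_\kappa$), which contradicts Theorem 6. Hence $B'=B$. The statement about the object follows from Proposition 4. ∎

*Proof of Corollary 8.* The matrix $B-B'$ has rank at most $2k$. By Theorem 6, every set satisfying (A$_{2k}$) contains an unaltered position. This proves (i).

Under the hypothesis of (ii), $x$ has no zero entries, and every pair of adjacent pixels is covered by an unaltered position. The unaltered positions therefore form a connected cover. Proposition 4 gives $y\sim x$, and then (3) gives $B'=B$. ∎

## 6 Conclusion and discussion

For locally independent patches and almost every sufficiently large square window, we determined how many oversampled two-dimensional diffraction patterns a perturbation of rank $k$ can alter. The answer is $2k$. Under these hypotheses, we obtained uniqueness for objects with absorption, for coarse scans, and for backgrounds whose spatial and temporal profiles are both unknown. This addresses, in two dimensions, the uniqueness questions raised in [12]. The one-dimensional theorem of [12] relies on the overlap of the patches and is not implied by our results.

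Several questions remain open. Our argument gives neither an efficient algorithm nor a stability estimate. It does not cover windows of prescribed modulus, which form a null set. We do not expect the factor $k^4$ in Assumption (A$_k$) to be optimal, and for object recovery a gap remains between the coverage numbers $2k+1$ and $4k+1$. Finally, Theorem 5 (ii) shows that three patches that are merely linearly independent need not determine a static background. We do not know whether a larger fixed number of such patches always does.
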